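# Redundant transforms, universal thresholding and the cost of adapting to sparsity

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\theta$ from $y\sim N(\theta,I_n)$ by rules in which each coordinate is a sum of $M$ ridge functions, subject to mild growth conditions. Coordinatewise shrinkage in any tight frame of $M$ vectors is such a rule. For $k$-sparse vectors with $k\le n/\log n$ and entries bounded by $n$, the least cost of not knowing $k$ is a factor of order $\max\{1,\log n/\log\log(Mn)\}$. We find the exact constant when $\log\log M/\log\log n\to\infty$.

Donoho and Johnstone (1996) showed that universal thresholding is within a factor $r^{-r}$, $r=1-p/2$, of minimax over $\ell^p$ balls of radius $C\sqrt n$, $0<p<2$. Among rules of our class that stay within $n^{o(1)}$ of minimax for every $p$, this factor cannot be lowered if $\log M\le n^b$ with $b<r/2$. It can be lowered to one if $\log M\ge n^b$ with $b>r/2$. Sharp adaptation to all $p$ therefore takes $\exp(n^{1/2+o(1)})$ directions. For polynomial $M$, adaptation over the Besov scale with unknown radius costs a power of $\log n$ near the critical line.

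*Keywords:* adaptive estimation; approximate degree; frames; $\ell^p$ balls; ridge functions; thresholding

## 1. Introduction

This paper asks how much a 'transform, shrink, invert' estimator can gain from a redundant transform when the sparsity is unknown. We observe

$$y_i=\theta_i+z_i,\qquad i=1,\dots,n,$$

with the $z_i$ independent $N(0,1)$, and use the risk $R(\hat\theta,\theta)=\mathrm E_\theta\|\hat\theta-\theta\|^2$.

Donoho and Johnstone (1996) apply the soft threshold $\eta_t(x)=(|x|-t)_+\operatorname{sgn}(x)$, with $t=\sqrt{2\log n}$, to every coordinate. This one rule is within a constant factor of minimax over $\ell^p$ balls. In a wavelet basis it is within a logarithmic factor over Besov balls. A familiar way to seek improvement is to enlarge the dictionary and retune the scalar rules:

$$\hat\theta(y)=\sum_{j=1}^M g_j(\langle y,u_j\rangle)\,v_j. \tag{1.1}$$

Translation-invariant denoising has this form, as does any network with one hidden layer. Such sums are universal approximators, so one expects the losses to disappear once $M$ is large enough. We determine how large it must be.

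Section 3 constructs an estimator of the form (1.1) whose threshold responds to the sparsity. Sections 4 and 5 show that, under the growth conditions of Section 2.1, no such estimator does materially better. Section 6 deduces exactly when the constant of Donoho and Johnstone can be improved, apart from one boundary case. Section 7 treats Besov balls. The results and their background come first, in Section 2.

## 2. Outline of results

Two facts frame the problem. First, a rule that acts separately on the coordinates of a given wavelet basis cannot be rate adaptive over Besov balls (Cai 2008). Second, a threshold chosen from all the data can adapt. Penalized least squares attains the minimax rates (Birgé and Massart 2001), and false discovery rate thresholding attains the minimax constants over sparse $\ell^p$ balls (Abramovich *et al.* 2006).

Estimators (1.1) lie between these two kinds. They have one nonlinear stage, but each term may involve all the observations, so the separability argument does not apply. Their benefits have been studied by Coifman and Donoho (1995) and Raphan and Simoncelli (2008), and their thresholds by Haltmeier and Munk (2014).

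Lower bounds on the width of shallow networks are known for approximating a specified target function (Eldan and Shamir 2016; Daniely 2017; Safran *et al.* 2019; Bruna 2026). Here no target is specified, and the estimator is free to achieve small risk in any way it can.

### 2.1. A minimax problem

Let $\mathcal R_M$ be the class of estimators with

$$\hat\theta_i(y)=\sum_{j=1}^M g_{ij}(\langle y,u_{ij}\rangle),\qquad i=1,\dots,n, \tag{2.1}$$

$$\mathrm E_\theta\|\hat\theta\|^2\le M(n+\|\theta\|^2)\qquad\text{for all }\theta\in\mathbb R^n. \tag{2.2}$$

The vectors $u_{ij}$ are arbitrary. Each $g_{ij}$ is measurable and grows at most polynomially, with no restriction on the degree or the constants. Condition (2.2) concerns only the sum, so individual terms may be enormous and cancel. The class contains (1.1) whenever $u_j=v_j$ is a Parseval frame and $|g_j(x)|\le\sqrt M\,|x|$. Soft thresholding belongs to $\mathcal R_1$.

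Let $\Theta_k$ consist of the vectors with at most $k$ non-zero entries, all bounded by $n$. For $k=o(n)$ its minimax risk is asymptotic to $2k\log(n/k)$ (Donoho *et al.* 1992; Johnstone 2019, Chapter 8). The cost of not knowing $k$ is

$$A_n(M)=\inf_{\hat\theta\in\mathcal R_M}\ \max_{1\le k\le n/\log n}\ \sup_{\theta\in\Theta_k}\frac{R(\hat\theta,\theta)}{2k\log(n/k)}.$$

**Theorem 1** *As $n\to\infty$, uniformly in $M\ge1$,*

$$A_n(M)\asymp\max\left\{1,\frac{\log n}{\log\log(Mn)}\right\}.$$

*If $\log\log M/\log\log n\to\infty$, then*

$$A_n(M)\sim\max\left\{1,\frac{\log n}{2\log\log M}\right\}.$$

The number of directions enters only through its iterated logarithm. For polynomial $M$, the proof shows that universal thresholding is asymptotically within a factor 4 of $A_n(M)$.

### 2.2. The phenomenon

Fix $\mu\ge1$. Let $\pi_k$ be the uniform prior on vectors with exactly $k$ entries equal to $\pm\mu$ and the rest zero. Define the average risk and the *gain* of an estimator by

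$$\rho_k=\mathrm E_{\pi_k}\|\hat\theta-\theta\|^2\quad(k\ge0),\qquad \phi_k=\frac{\mathrm E_{\pi_k}\langle\hat\theta,\theta\rangle}{k\mu^2}\quad(k\ge1).$$

Projecting the error onto $\theta$ gives

$$\rho_k\ge k\mu^2(1-\phi_k)^2. \tag{2.3}$$

An adaptive estimator must ignore a single spike that lies below $\sqrt{2\log n}$, yet recover many spikes of that same height. Its gain must thus rise with $k$. For ridge sums it cannot rise quickly.

**Theorem 2** *Let $\hat\theta\in\mathcal R_M$, $\mu\ge1$, $B\ge1$ and $D=\lceil\log_2(Mn^3)\rceil$. Let $k,K$ be positive integers with*

$$8D^2k\le K\le\frac{n}{12(1+\mu^2)}.$$

*If $\rho_l\le B^2l\mu^2$ for all $k\le l\le K$, then*

$$|\phi_k-\phi_1|\le13BD^2k/K.$$

Roughly, an estimator that behaves reasonably on fairly dense vectors treats $n/(\log M)^2$ spikes as it treats one, up to powers of $\log n$. All our lower bounds come from this inequality.

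Its proof combines two classical devices. One is the catalecticant rank bound for sums of powers of linear forms (see Landsberg 2012). The other is the argument by which Nisan and Szegedy (1994) bounded the approximate degree of the OR function, using symmetrization (Minsky and Papert 1969) and Markov's inequality on a grid (Ehlich and Zeller 1964). Lemma 3 below supplies the link between them.

### 2.3. Sequence space

For $0<p<2$ put $r=1-p/2$ and

$$\ell_n^p(C)=\Big\{\theta:\sum_i|\theta_i|^p\le C^pn^{p/2}\Big\}.$$

This is the ball of radius $C$ at noise level $n^{-1/2}$, rescaled to unit noise. For fixed $p$ and $C$, its minimax risk satisfies

$$L_n^p(C)\sim C^pn^{p/2}(2r\log n)^r \tag{2.4}$$

(Donoho and Johnstone 1994; 1996, Theorems 1 and 4). For a sequence of estimators write

$$\Delta_n(p,C)=\sup_{\ell_n^p(C)}R(\hat\theta_n,\theta)\big/L_n^p(C).$$

Corollary 5 of Donoho and Johnstone (1996) states that $\limsup\Delta_n(p,C)\le r^{-r}$ for universal thresholding.

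**Theorem 3**

*(i) Let $b\ge0$, $\log M_n\le n^{b+o(1)}$ and $\hat\theta_n\in\mathcal R_{M_n}$. Suppose $\Delta_n(q,1)\le n^{o(1)}$ for each fixed $q\in(0,2)$. Then, for every $C>0$ and every $p$ with $r>2b$,*

$$\liminf\Delta_n(p,C)\ge r^{-r}.$$

*(ii) Let $b>0$ and $\log M_n\ge n^b$. There are estimators $\hat\theta_n\in\mathcal R_{M_n}$, not depending on $p$ or $C$, with $\limsup\Delta_n(p,C)\le r^{-r}$ for all $p$ and $C$, and with $\Delta_n(p,C)\to1$ whenever $r<2b$.*

The best constant therefore jumps from $r^{-r}$ to $1$ at $\log M\approx n^{r/2}$. When $\log M=n^{o(1)}$, Corollary 5 cannot be improved for any one $p$ without giving up near-minimaxity for another. We do not treat the boundary $r=2b$, or weak $\ell^p$ balls.

### 2.4. Function space

Now regard $\theta$ as the orthonormal wavelet transform of a sampled regression function. Let $\theta_{[j]}=(\theta_i:2^j\le i<2^{j+1})$. For $0<q<2$ and $\alpha>1/q-1/2$, define the Besov body

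$$\Theta_q^\alpha(C)=\{\theta:\|\theta_{[j]}\|_q\le C\sqrt n\,2^{-j(\alpha+1/2-1/q)}\ \text{for all }j\}.$$

With $r_\alpha=2\alpha/(2\alpha+1)$, unrestricted estimators adaptively attain risk of order $C^{2(1-r_\alpha)}n^{1-r_\alpha}$ (Johnstone 2019, Chapter 12). The bound for universal thresholding is larger by $(\log n)^{r_\alpha}$.

**Theorem 4** *Fix $q,\alpha$ as above and $a,\gamma>0$. There is $c>0$ such that, for large $n$, every $\hat\theta\in\mathcal R_M$ with $M\le n^a$ and $R(\hat\theta,0)\le n^{1-r_\alpha-\gamma}$ satisfies*

$$\sup_{C\ge1}\ \sup_{\theta\in\Theta_q^\alpha(C)}\frac{R(\hat\theta,\theta)}{C^{2(1-r_\alpha)}n^{1-r_\alpha}}\ge c(\log n)^\zeta,\qquad \zeta=\frac{6-q}{q(2\alpha+1)}-2.$$

The condition at zero holds, for some $\gamma$, for any estimator that is nearly minimax over a smoother ball. The exponent $\zeta$ is positive for $\alpha<3/(2q)-3/4$. As $\alpha$ decreases to the critical value $1/q-1/2$, both $\zeta$ and $r_\alpha$ tend to $1-q/2$. In that limit the whole of the Donoho–Johnstone exponent is forced. We do not claim that $\zeta$ is sharp away from the critical line.

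## 3. Upper bound on $A_n(M)$

In this section $c$ denotes absolute constants and $n$ is large. For $1\le m\le n$ put $t_m=\sqrt{2\log(n/m)}$. We use the elementary bounds

$$|\eta_t(\theta+z)-\theta|\le\min(|\theta|,t+|z|)+(|z|-t)_+, \tag{3.1}$$

$$\mathrm E\min(|\theta|,t+|z|)^2\le\min\{\theta^2,(t+1)^2\},\qquad \mathrm E(|z|-t_m)_+^2\le2m/n. \tag{3.2}$$

The last follows by integrating $\mathrm P(|z|>t)\le e^{-t^2/2}$. Universal thresholding therefore has $R^{1/2}\le\sqrt k(t_1+1)+\sqrt2$ on $\Theta_k$, and

$$A_n(M)\le\{1+o(1)\}\log n/\log\log n\qquad\text{for all }M. \tag{3.3}$$

From now on assume $\log M\ge\log^4n$, and set

$$\Gamma=\min(\log M,\sqrt n),\qquad m_0=n\log^5n/\Gamma^2,\qquad \mathcal M=\{2^jm_0:j\ge0\}\cap[1,n/12].$$

As in false discovery rate thresholding, we lower the threshold to $t_m$ when the data exceed $t_m$ much more often than noise would. The counts are

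$$S_m=\sum_i h_m(y_i),\qquad h_m(x)=\min\{1,(|x|-t_m)_+\}.$$

The decision is made by a polynomial, whose existence is proved in the Appendix.

**Lemma 1** *For $1\le m\le n/12$ there is a polynomial $Q_m$ of degree at most $c\sqrt{n/m}\,\log n$ that maps $[0,n]$ into $[0,1]$, is at most $n^{-5}$ on $[0,6m]$, and is at least $1-n^{-5}$ on $[12m,n]$.*

The functions $h_m$ and $d_m=\eta_{t_m}-\eta_{t_1}$ are 1-Lipschitz. Extend them from $[-2n,2n]$ by reflection to have period $8n$, and let $\tilde h_m,\tilde d_m$ be their Fejér means of order $n^4$. These trigonometric polynomials satisfy $0\le\tilde h_m\le1$ and $|\tilde d_m|\le t_1$ everywhere. On $[-2n,2n]$ they approximate $h_m,d_m$ to within $cn^{-3}\log n\le n^{-2}$.

Put $\tilde S_m=\sum_i\tilde h_m(y_i)$ and define

$$w_m=Q_m(\tilde S_m)\prod_{l\in\mathcal M,\ l>m}\{1-Q_l(\tilde S_l)\},\qquad \hat\theta_i^*=\eta_{t_1}(y_i)+\sum_{m\in\mathcal M}w_m\tilde d_m(y_i).$$

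We check that $\hat\theta^*\in\mathcal R_M$. The degrees of the $Q_m$ sum to at most $d=c\sqrt{n/m_0}\log n=c\Gamma\log^{-3/2}n$. Hence $\hat\theta_i^*-\eta_{t_1}(y_i)$ is a trigonometric polynomial in $y$. Each of its frequencies is a sum of at most $d+1$ vectors from the set $\{\pi je_l/(4n):|j|\le n^4,\ l\le n\}$.

Each frequency contributes one sine and one cosine ridge. Thus $\hat\theta^*$ has the form (1.1) with at most $n+2(3n^5)^{d+1}\le M$ terms. Since $|\hat\theta_i^*|\le|y_i|+t_1$, condition (2.2) holds too.

**Lemma 2** *Let $\|\theta\|_\infty\le n$ and $V=\sum_i\min(\theta_i^2,1)$. For every $m\in\mathcal M\cup\{1\}$,*

$$R(\hat\theta^*,\theta)^{1/2}\le\Big[\sum_i\min\{\theta_i^2,(t_m+1)^2\}\Big]^{1/2}+c\,\big(V+m+1_{\{m>1\}}m_0\log n\big)^{1/2}.$$

***Proof.*** Given $y$, open a gate for each $l\in\mathcal M$ independently with probability $Q_l(\tilde S_l)$. Let $\hat m$ be the largest open gate, or $1$ if none is open, and put $\tilde d_1=0$. Then $\hat\theta_i^*$ is the conditional mean of $\tilde\theta_i=\eta_{t_1}(y_i)+\tilde d_{\hat m}(y_i)$. By Jensen's inequality it suffices to bound the risk of $\tilde\theta$.

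Taylor's formula gives $\mathrm P(|y_i|>t)\le\mathrm P(|z_i|>t)+\min(\theta_i^2,1)$, so $\mathrm ES_l\le l+V$. For $l\ge V$, therefore,

$$\mathrm P(S_l>5l)\le\exp\{2l(e-1)-5l\}\le e^{-l}.$$

Let $G$ be the event on which all of the following hold:

- $\|y\|_\infty\le2n$;
- $S_l\le5l$ for every $l\in\mathcal M$ with $l\ge V$;
- gate $l$ is closed whenever $\tilde S_l\le6l$, and open whenever $\tilde S_l\ge12l$.

As $m_0\ge\log^5n$, we have $\mathrm P(G^c)\le n^{-4}$. Since $|\tilde\theta_i-\theta_i|\le2t_1+|z_i|$, the Cauchy–Schwarz inequality shows that $G^c$ contributes at most $1$ to the risk.

On $G$ we have $|\tilde S_l-S_l|\le1$ and $\|\tilde\theta-\eta_{t_{\hat m}}(y)\|\le1$. Moreover $\hat m\le\max(1,V)$, and each closed gate has $S_l\le13l$. Put $m'=\max(m,\hat m)$ and $\bar m=\max(m,V)$. Then $t_{\bar m}\le t_{m'}\le t_m$, and (3.1) gives

$$\|\eta_{t_{m'}}(y)-\theta\|\le\big\|\min(|\theta|,t_m+|z|)\big\|+\big\|(|z|-t_{\bar m})_+\big\|.$$

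By (3.2), the right side obeys the asserted bound in root mean square.

It remains to compare $\hat m$ with $m$ when $\hat m<m$. Every gate $l\in(\hat m,m]$ is then closed. If $l^-$ precedes $l$ in $\mathcal M\cup\{1\}$, then

$$\|\eta_{t_{l^-}}(y)-\eta_{t_l}(y)\|\le\max(1,t_{l^-}-t_l)\,S_l^{1/2}.$$

The first factor is at most $2$ for $l>m_0$, and at most $t_1$ for $l=m_0$. Summing the geometric series gives $\|\eta_{t_{\hat m}}(y)-\eta_{t_m}(y)\|\le c(m+m_0\log n)^{1/2}$. □

Apply the lemma on $\Theta_k$, where $V\le k$. If $m_0\log n\le k\le n/\log n$, take $m\in\mathcal M\cap(k/2,k]$. The risk is at most $\{1+o(1)\}2k\log(n/k)$, uniformly in $k$.

If $k<m_0\log n$, take $m=1$. The risk is at most $\{1+o(1)\}2k\log n$, while $\log(n/k)\ge2\log\Gamma-6\log\log n$. Hence, for $\log M\ge\log^4n$,

$$A_n(M)\le\{1+o(1)\}\max\left\{1,\frac{\log n}{2\log\log M-6\log\log n}\right\}. \tag{3.4}$$

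## 4. Relation between $k$ spikes and one spike

We first show that the mean of a ridge sum, viewed as a function of the support of $\theta$, has controlled coefficients in every degree. Put $s^2=1+\mu^2$.

**Lemma 3** *Let $f$ be a sum of $M$ ridge functions of polynomial growth on $\mathbb R^d$, and let $W^2=\mathrm Ef(sz)^2$ with $z\sim N(0,I_d)$. For $x\in\{0,1\}^d$ write*

$$\mathrm Ef\big((\mu\sigma_jx_j+z_j)_{j\le d}\big)=\sum_{U\subset\{1,\dots,d\}}c_U\prod_{j\in U}x_j,$$

*where the $\sigma_j$ are independent random signs. Then*

$$\sum_U|c_U|\,(6s^2)^{-|U|}\le2s^2\sqrt M\,W.$$

***Proof.*** Take the directions $u_1,\dots,u_M$ to be unit vectors, and let $H_l$ be the monic Hermite polynomials. In $L^2$ of the standard Gaussian measure,

$$f(sz)=\sum_{l\ge0}\sum_{i=1}^M b_{il}\,H_l(\langle z,u_i\rangle)/\sqrt{l!}\,. \tag{4.1}$$

Consider the symmetric $d^l\times d^l$ matrix

$$T_l=\sum_{i=1}^M b_{i,2l}\,(u_i^{\otimes l})(u_i^{\otimes l})^{\mathsf T}.$$

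For unit vectors, $\mathrm E H_l(\langle z,u\rangle)H_l(\langle z,v\rangle)=l!\langle u,v\rangle^l$. So $\|T_l\|_F$ is the norm of the degree-$2l$ part of (4.1), and is at most $W$. The rank of $T_l$ is at most $M$. The absolute diagonal sum of a matrix is bounded by its nuclear norm, whence

$$\sum_I|T_l(I,I)|\le\sqrt M\,W. \tag{4.2}$$

Here $I$ runs over words $(j_1,\dots,j_l)$, and $T_l(I,I)=\sum_i b_{i,2l}\,u_{ij_1}^2\cdots u_{ij_l}^2$.

The law of $(\mu\sigma x+z)/s$ has bounded density with respect to the standard Gaussian, so (4.1) may be integrated against it term by term. Odd degrees vanish by symmetry. For even degrees we use two consequences of the Hermite generating function, valid for $Z\sim N(0,1)$ and unit $u$:

$$\mathrm EH_l\{(\mu a+Z)/s\}=(\mu/s)^lH_l(a),\qquad H_l(\langle v,u\rangle)=\sum_{|\nu|=l}\frac{l!}{\nu!}\,u^\nu\prod_jH_{\nu_j}(v_j).$$

Averaging over signs keeps only the multi-indices with all entries even. Since $H_{2a}(0)=(-1)^a(2a)!/(2^aa!)$, we obtain

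$$\mathrm EH_{2l}(\langle\sigma x,u\rangle)=H_{2l}(0)\sum_{|\nu|=l}\frac{l!}{\nu!}\,u^{2\nu}\prod_j\{1+(\chi_{\nu_j}-1)x_j\},\qquad \chi_a=\frac{H_{2a}(1)}{H_{2a}(0)}.$$

Let $\nu_j(I)$ count the occurrences of $j$ in $I$. The expectation in the lemma then equals

$$\sum_{l\ge0}(1-s^{-2})^l\,\frac{H_{2l}(0)}{\sqrt{(2l)!}}\sum_IT_l(I,I)\prod_j\{1+(\chi_{\nu_j(I)}-1)x_j\}.$$

Now $|H_{2l}(0)|\le\sqrt{(2l)!}$. The formula $H_{2a}(1)=(-1)^ae^{1/2}\,\mathrm E(Z^{2a}\cos Z)$ gives $|\chi_a|\le e^{1/2}$, so $|\chi_a-1|\le3$. As $\chi_0=1$, each product has at most $l$ non-trivial factors. Expanding the products and using (4.2), we find for $t=1/(6s^2)$ that

$$\sum_U|c_U|t^{|U|}\le\sqrt M\,W\sum_{l\ge0}\{(1-s^{-2})(1+3t)\}^l\le2s^2\sqrt M\,W.\qquad\square$$

***Proof of Theorem 2.*** Let $f_i(y_{-i})$ be the mean of $\sigma\hat\theta_i(y)$ over $y_i=\sigma\mu+z_i$, with a random sign $\sigma$ and the other coordinates held fixed. This is a sum of $M$ ridge functions of polynomial growth in $n-1$ variables.

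The density of $N(\pm\mu,1)$ with respect to $N(0,s^2)$ is at most $s\sqrt e\le2s$. Averaging (2.2) over $\theta\sim N(0,\mu^2I)$ therefore gives

$$\frac1n\sum_i\mathrm Ef_i(sz)^2\le\frac{2s}{n}\,\mathrm E\|\hat\theta(sz)\|^2\le2Ms^3.$$

Under $\pi_l$, given $\theta_i\ne0$, the rest of the support is a uniform subset of size $l-1$. It contains a given set of size $j$ with probability $(l-1)_j/(n-1)_j$, where $(x)_j=x(x-1)\cdots(x-j+1)$. Since $\phi_l=(n\mu)^{-1}\sum_i\mathrm E\{f_i(y_{-i})\mid\theta_i\neq0\}$, Lemma 3 yields numbers $a_j$, not depending on $l$, with

$$\phi_l=\sum_{j=0}^{n-1}a_j\frac{(l-1)_j}{(n-1)_j},\qquad |a_j|\le3Ms^4(6s^2)^j.$$

For $1\le l\le K$ the ratio of falling factorials is at most $(K/n)^j\le(12s^2)^{-j}$. Truncating at $j=D$ gives a polynomial $P$ of degree at most $D$ with

$$|\phi_l-P(l-1)|\le3Ms^42^{-D}\le1/n,\qquad 1\le l\le K. \tag{4.3}$$

The last step uses $s^2\le n/12$.

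By (2.3), $|\phi_l|\le1+B$ for $k\le l\le K$. Hence $|P|\le3B$ at the integers $k-1,\dots,K-1$. Let $\|P\|$ be the maximum of $|P|$ on $[0,K-1]$. Markov's inequality states that $|P'|\le2D^2\|P\|/(K-1)$ on this interval. Every point of the interval is within $k$ of one of those integers, so

$$\|P\|\le3B+\frac{2D^2k}{K-1}\|P\|\le3B+\tfrac12\|P\|.$$

Thus $\|P\|\le6B$ and $|P(k-1)-P(0)|\le12BD^2k/K$. Adding the errors (4.3), which total at most $2/n\le BD^2k/K$, proves the theorem. □

## 5. Lower bound on $A_n(M)$

Small risk at the origin forces small gain for a single spike. The following is a form of the constrained risk argument of Brown and Low (1996), and is proved in the Appendix.

**Lemma 4** *For any estimator with $\rho_0,\rho_1<\infty$ and any $\mu\ge1$,*

$$|\phi_1|\le(e^{\mu^2}\rho_0/n)^{1/2}. \tag{5.1}$$

*If $\varepsilon\in(0,1/2)$ is fixed, $\mu^2=2(1-\varepsilon)\log n$ and $\rho_0,\rho_1\le n^{\varepsilon^2/64}$, then $\phi_1\to0$ uniformly as $n\to\infty$.*

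Let $\hat\theta\in\mathcal R_M$, and let $\Lambda$ be its maximal ratio in the definition of $A_n(M)$. We may assume $\Lambda\le\log n$, since otherwise it exceeds the bound we are proving. Take $\mu^2=2(1-\varepsilon)\log n$. Then

$$\rho_l\le2\max(l,1)\log^2n,\qquad 0\le l\le n/\log n.$$

Lemma 4 gives $\phi_1\to0$. By (2.3), $\Lambda\ge1-\varepsilon+o(1)$.

Next put

$$B^2=2\log n,\qquad K=\lfloor n/(36\log n)\rfloor,\qquad k=\lfloor K/(D^2\log n)\rfloor.$$

If $k\ge1$, Theorem 2 applies and gives $|\phi_k-\phi_1|\le13\sqrt{2/\log n}$. So $\rho_k\ge\{1+o(1)\}k\mu^2$, while

$$\log(n/k)\le2\log D+2\log\log n+O(1).$$

If $k=0$, the right side of this inequality is already at least $\log n$, and the bound from one spike suffices. Since $\log D=\log\log(Mn)+O(1)$ and $\varepsilon$ is arbitrary,

$$A_n(M)\ge\{1+o(1)\}\max\left\{1,\frac{\log n}{2\log\log(Mn)+2\log\log n}\right\} \tag{5.2}$$

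uniformly in $M$. Theorem 1 follows by combining (5.2) with (3.3) when $\log M<\log^4n$, and with (3.4) otherwise.

## 6. Sequence space

### 6.1. The constant cannot be improved when $r>2b$

Fix $\varepsilon\in(0,1/2)$ and put $\mu^2=2(1-\varepsilon)\log n$. Choose $\gamma$, the reciprocal of an integer, so that $\gamma\le\varepsilon^2/64$ and $2\gamma<r-2b$. Let $K=\lfloor n^{1-\gamma}\rfloor$.

For $0\le l\le K$, let $q$ be the least of $\gamma,2\gamma,\dots,2-\gamma$ with $n^{q/2}\ge\mu^2\max(l,1)$. Such a $q$ exists for large $n$. The prior $\pi_l$ is supported in $\ell_n^q(1)$, and minimality gives $n^{q/2}\le n^{\gamma/2}\mu^2\max(l,1)$. Only finitely many values of $q$ occur. The hypothesis of Theorem 3(i) and (2.4) therefore give, for large $n$,

$$\rho_l\le n^\gamma\max(l,1),\qquad 0\le l\le K.$$

In particular $\phi_1\to0$, by Lemma 4.

Take $k=\lfloor C^pn^{p/2}\mu^{-p}\rfloor$, so that $\pi_k$ is supported in $\ell_n^p(C)$. With $B=n^{\gamma/2}$ we have

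$$BD^2k/K\le n^{3\gamma/2+2b-r+o(1)}\to0.$$

Theorem 2 applies and gives $\phi_k\to0$. By (2.3),

$$\rho_k\ge\{1+o(1)\}k\mu^2\sim C^pn^{p/2}\{2(1-\varepsilon)\log n\}^r.$$

Divide by (2.4) and let $\varepsilon\to0$. This proves part (i).

### 6.2. Attainability when $r<2b$

Use $\hat\theta^*$ from Section 3. On $\ell_n^p(C)$ we have $\|\theta\|_\infty\le n$ for large $n$, and

$$\sum_i\min(\theta_i^2,t^2)\le t^{2r}C^pn^{1-r},\qquad V\le C^pn^{1-r}.$$

Lemma 2 with $m=1$ bounds the risk by $\{1+o(1)\}C^pn^{1-r}(2\log n)^r$. This gives the factor $r^{-r}$.

If $r<2b$, then

$$m_0\log n\le n^{1-\min(2b,1)}\log^6n=o(n^{1-r}).$$

We may thus choose $m\in\mathcal M$ within a factor 2 of $n^{1-r}$. Then $t_m^2\sim2r\log n$, and Lemma 2 bounds the risk by $\{1+o(1)\}L_n^p(C)$. This proves part (ii).

## 7. Function space

To prove Theorem 4, call its left side $\Lambda$. Put

$$\beta=q(\alpha+1/2)>1,\qquad \mu^2=(\gamma/2)\log n.$$

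For a large constant $c_0$, let $N=2^j$ be the least power of two with

$$N^\beta\ge c_0\,n^{q/2}(\log n)^{3-q/2}.$$

Since $q/(2\beta)=1-r_\alpha$, we have $N\asymp n^{1-r_\alpha}(\log n)^{\zeta+2}$. In particular, level $j$ is complete for large $n$.

Set $\theta=0$ outside level $j$, and average $\hat\theta_{[j]}$ over the noise in the other levels. This does not increase the risk, and it preserves the form (2.1). The result is an estimator in dimension $N$ that belongs to $\mathcal R_{Mn}$. We apply Theorem 2 to it, noting that its $D$ is $O(\log n)$ uniformly in $c_0$ for large $n$.

Take

$$K=\left\lfloor\frac{N}{12(1+\mu^2)}\right\rfloor,\qquad k=\lfloor n^{q/2}N^{1-\beta}\mu^{-q}\rfloor.$$

Then $k\asymp N/\log^3n$, and $13D^2k/K\le1/8$ if $c_0$ is large enough. By (5.1) in dimension $N$,

$$|\phi_1|\le(n^{\gamma/2}\,n^{1-r_\alpha-\gamma}/N)^{1/2}\to0.$$

For $l\ge k$, the prior $\pi_l$ is supported in $\Theta_q^\alpha(C)$ with $C^q=l/k\ge1$. Hence

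$$\rho_l\le\Lambda n^{1-r_\alpha}(l/k)^{1/\beta}\le\Lambda n^{1-r_\alpha}\,l/k.$$

Suppose that $\Lambda n^{1-r_\alpha}\le k\mu^2/2$. Then $\rho_l\le l\mu^2/2$ for $k\le l\le K$, so Theorem 2 applies with $B=1$ and gives $\phi_k\le1/4$. By (2.3), $\rho_k\ge9k\mu^2/16$, which is a contradiction. Therefore

$$\Lambda>\frac{k\mu^2}{2n^{1-r_\alpha}}\asymp(\log n)^\zeta.$$

## References

Abramovich, F., Benjamini, Y., Donoho, D.L. and Johnstone, I.M. (2006) Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, **34**, 584–653.

Birgé, L. and Massart, P. (2001) Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

Brown, L.D. and Low, M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

Bruna, J. (2026) The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347.

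Cai, T.T. (2008) On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.*, **99**, 421–436.

Coifman, R.R. and Donoho, D.L. (1995) Translation-invariant de-noising. In A. Antoniadis and G. Oppenheim (eds), *Wavelets and Statistics*, pp. 125–150. New York: Springer-Verlag.

Daniely, A. (2017) Depth separation for neural networks. *Proc. Mach. Learn. Res.*, **65**, 690–696.

Donoho, D.L. and Johnstone, I.M. (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, **99**, 277–303.

Donoho, D.L. and Johnstone, I.M. (1996) Neo-classical minimax problems, thresholding and adaptive function estimation. *Bernoulli*, **2**, 39–62.

Donoho, D.L., Johnstone, I.M., Hoch, J.C. and Stern, A.S. (1992) Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B*, **54**, 41–81.

Ehlich, H. and Zeller, K. (1964) Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.*, **86**, 41–44.

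Eldan, R. and Shamir, O. (2016) The power of depth for feedforward neural networks. *Proc. Mach. Learn. Res.*, **49**, 907–940.

Haltmeier, M. and Munk, A. (2014) Extreme value analysis of empirical frame coefficients and implications for denoising by soft-thresholding. *Appl. Comput. Harmonic Anal.*, **36**, 434–460.

Johnstone, I.M. (2019) *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford University.

Landsberg, J.M. (2012) *Tensors: Geometry and Applications*. Providence, RI: American Mathematical Society.

Minsky, M. and Papert, S. (1969) *Perceptrons*. Cambridge, MA: MIT Press.

Nisan, N. and Szegedy, M. (1994) On the degree of Boolean functions as real polynomials. *Comput. Complexity*, **4**, 301–313.

Raphan, M. and Simoncelli, E.P. (2008) Optimal denoising in redundant representations. *IEEE Trans. Image Process.*, **17**, 1342–1352.

Safran, I., Eldan, R. and Shamir, O. (2019) Depth separations in neural networks: what is actually being separated? arXiv:1904.06984.

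## Appendix

*Proof of Lemma 1*

We smooth a step function with a Jackson kernel. Write $x=n\sin^2(\omega/2)$ with $0\le\omega\le\pi$, and put $\delta=\sqrt{m/n}$. The angles $\omega_1<\omega_2$ that correspond to $x=6m$ and $x=12m$ differ by at least $2(\sqrt{12}-\sqrt6)\delta\ge2\delta$.

With $L=\lceil14/\delta\rceil$ and $J=\lceil3\log n\rceil$, consider

$$\mathcal K(\omega)=\left\{\frac{\sin(L\omega/2)}{L\sin(\omega/2)}\right\}^{2J}.$$

This is an even, non-negative trigonometric polynomial of degree less than $JL$. It is at least $(2/\pi)^{2J}$ for $|\omega|\le\pi/L$, and at most $\{\pi/(L\delta)\}^{2J}$ for $\delta\le|\omega|\le\pi$. The fraction of its mass outside $(-\delta,\delta)$ is therefore at most

$$L\{\pi^2/(2L\delta)\}^{2J}\le Le^{-2J}\le n^{-5}.$$

Normalize $\mathcal K$ to have mass one and convolve it with the periodic indicator of $|\omega|\ge(\omega_1+\omega_2)/2$. The result is an even trigonometric polynomial, hence a polynomial in $\cos\omega=1-2x/n$. It has the stated degree and bounds.

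*Proof of Lemma 4*

The quantity $\mu\phi_1$ is the average, over $i$ and $\sigma=\pm1$, of $\sigma\,\mathrm E_{\sigma\mu e_i}\hat\theta_i$. The likelihood ratio of $\sigma\mu e_i$ to $0$ has second moment $e^{\mu^2}$ under $\theta=0$. The Cauchy–Schwarz inequality gives (5.1).

For the second claim, split each expectation according to whether $\sigma y_i\le\mu+a$, where $a=\varepsilon\mu/4$. On this event the likelihood ratio is at most $e^{\mu^2/2+a\mu}\le n^{1-\varepsilon/2}$. Its complement has probability at most $e^{-a^2/2}\le n^{-\varepsilon^2/32}$ under $\sigma\mu e_i$. The average of $\mathrm E_{\sigma\mu e_i}\hat\theta_i^2$ is at most $(\mu+\rho_1^{1/2})^2$. Applying Cauchy–Schwarz to each part,

$$\mu|\phi_1|\le(n^{-\varepsilon/2}\rho_0)^{1/2}+(\mu+\rho_1^{1/2})\,n^{-\varepsilon^2/64}.$$

The right side tends to zero when $\rho_0,\rho_1\le n^{\varepsilon^2/64}$.
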